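# A Short Proof of a Corrected VC Dimension Bound for Straight Line Programs with Pfaffian Instructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Montaña, Alonso, Borges and Tîrnăucă stated an upper bound for the Vapnik–Chervonenkis dimension of straight line programs that use a Pfaffian chain of order $q$. We show that their statement is false in the generality in which it is printed, and we give a short proof of a corrected version. The correction replaces $q$ by $qt$, where $t$ is the number of Pfaffian instructions, and imposes a mild condition on the domain of the chain. For bounded $t$ the original estimate is recovered. The proof uses only calculus, Sard's theorem and Bézout's inequality, and assumes neither the Karpinski–Macintyre theorem nor Khovanskii's bounds.

**Keywords:** straight line program, Pfaffian chain, Vapnik–Chervonenkis dimension

## 1. Introduction

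The Vapnik–Chervonenkis dimension (VCD) of a family of programs governs how many examples are needed to learn one of them. Montaña et al. (2016) use it to regularize genetic programming. Their programs have $n$ inputs, $p$ constants, any number of additions and subtractions, and at most $L$ further instructions of arity at most $A$. These may be products, quotients, sign tests, or members of a Pfaffian chain of order $q$ and degree $D$. Their Theorem 1 asserts that the VCD is

$$
\mathcal O\big(N^2q^2+N(1+q)\log_2(N(2+D))\big),\qquad N=L^2A+LA(n+p)+Lq. \tag{1}
$$

This statement cannot be proved as it stands. Its derivation applies Khovanskii's estimate with a chain of length $Nq$ to a system containing up to $N$ copies of the program. A copy with $t$ Pfaffian instructions evaluates the chain at $t$ different arguments, so the length should be $Nqt$. Section 5 gives programs with VCD at least $k^5$ for which (1) is $\mathcal O(k^4)$. It also shows that the VCD can be infinite if the domain of the chain is unrestricted.

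We prove (1) with $qt$ in place of $q$, for all the usual domains. This is weaker than the printed claim when $t$ is unbounded. The extra factor is necessary in the term containing $D$. We do not decide whether it is necessary in the first term.

Bounds of this corrected order go back to Karpinski and Macintyre (1997), who extended the algebraic results of Goldberg and Jerrum (1995). Anthony and Bartlett (1999) give a textbook account. Montaña and Pardo (2009) and Balcan et al. (2024) treat Pfaffian programs, and Dooley et al. (2026) apply the method to transformers. The usual proof has four layers:

1. Sign tests are expanded into a Boolean formula with exponentially many atoms.
2. An argument following Warren (1968) reduces its truth patterns to connected components of level sets.
3. These components are bounded through critical points.
4. The critical points are counted by the theorem of Khovanskii (1991).

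Lotz and Natarajan (2026) give a direct proof of the last layer for chains defined on all of Euclidean space.

Our simplification is to regard the sign test as a *smooth* operation on $\mathbb R\setminus\{0\}$, like the reciprocal. No formula is then needed. Each sample point contributes one positive function of the weights, which decays to zero at the boundary of its domain. A single maximization replaces the second and third layers. The same functions keep the resulting equations away from all boundaries, so the last layer needs only Rolle's argument on circles, which we prove in a few lines.

Section 2 puts programs in a normal form, and Section 3 proves two counting lemmas. The bound is proved in Section 4. Section 5 contains the counterexamples, and Section 6 the question that remains.

## 2. Straight Line Programs

**Definition 1.** Analytic functions $f_1,\dots,f_q$ on an open set $U$ form a *Pfaffian chain* of order $q$ and degree $D\ge1$ if
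$$\partial f_i/\partial a_j=P_{ij}(a,f_1(a),\dots,f_i(a))$$
for polynomials $P_{ij}$ of degree at most $D$. The domain $U$ has *degree at most* $e\ge1$ if some polynomial $Q$ of degree at most $e$ vanishes on $\partial U$ and nowhere in $U$.

The whole space, open intervals and $\mathbb R\setminus\{0\}$ have degree at most 2. For a set defined by strict polynomial inequalities, take $Q$ to be the product of the polynomials.

**Definition 2.** A *straight line program* (SLP) $\Gamma$ is a finite sequence of instructions. Each applies one of $+,-,*,/,\operatorname{sign},f_1,\dots,f_q$ to inputs, real constants or earlier results. Here $\operatorname{sign}(a)$ is 1 if $a>0$ and 0 otherwise. The last result on input $x\in\mathbb R^n$ is $\Phi_\Gamma(x)$. Instructions other than $+$ and $-$ are *non-scalar*.

For $1\le t\le L$, let $SLP_{L,t}$ be the family of programs with at most $L$ non-scalar instructions, at most $t$ of which use the chain. The family of Montaña et al. corresponds to $t=L$. Let $A\ge 2$ bound the arities.

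A finite set $X\subset\mathbb R^n$ is *shattered* if every labeling $X\to\{0,1\}$ equals $\operatorname{sign}\Phi_\Gamma$ for some $\Gamma$ in the family that is defined on $X$. The VCD is the supremum of the sizes of shattered sets.

A *network* is a sequence of gates whose arguments are affine functions of $x$ and of the values of earlier gates. The real coefficients of these functions are the *weights*. There are $q+3$ types of gate. Each has a polynomial that vanishes on the boundary of its domain and nowhere in the domain.

| Type | Domain | Boundary polynomial |
|---|---|---|
| $a_1a_2$ | $\mathbb R^2$ | $1$ |
| $1/a$ | $a\ne0$ | $a$ |
| $\operatorname{sign}(a)$ | $a\neq0$ | $a$ |
| $f_i(a)$, $1\le i\le q$ | $U$ | $Q$ |

Every gate is smooth on its domain. Put
$$K=2L+1,\qquad W=AK(n+K).$$
A network with $K$ gates is specified by its sequence of types and a weight vector $y\in\mathbb R^W$, some of whose entries are unused. Absorbing scalar instructions into weights is a standard device, also used by Montaña et al.

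**Lemma 1.** *Let $\Gamma\in SLP_{L,t}$ be defined on a finite set $X$. Then some network is defined on $X$ and computes $\operatorname{sign}\Phi_\Gamma$ there. It has $K$ gates, of which at most $t$ are Pfaffian and the last is a sign gate.*

*Proof.* Write each quotient as a reciprocal followed by a product, and append a sign test of the output. Substitute the scalar instructions and constants into the arguments, and pad the beginning with unused products.

It remains to prevent sign gates from receiving 0. Lower the constant term in the argument of each sign gate by a positive amount smaller than every positive value of that argument on $X$. No gate changes its value on $X$, and these arguments become nonzero. ∎

## 3. Counting Components and Solutions

A solution of $k$ equations in $k$ unknowns is *nondegenerate* if the Jacobian determinant is nonzero there. Besides the inverse function theorem and the Lagrange multiplier rule, we use three classical facts.

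- **Sard's theorem.** The critical values of a $C^\infty$ map form a set of measure zero (Milnor, 1965).
- **Compact curves.** A compact smooth curve without boundary is a finite disjoint union of circles (Milnor, 1965).
- **Bézout's inequality.** Polynomials of degrees at most $d_1,\dots,d_k$ have at most $d_1\cdots d_k$ nondegenerate common zeros in $\mathbb R^k$ (Bochnak et al., 1998, Lemma 11.5.1).

The first lemma merges two known ideas. Only $W$ generic constraints can meet in $\mathbb R^W$ (Warren, 1968), and a linear function has a critical point on every compact component (Milnor, 1964).

**Lemma 2.** *For $1\le j\le m$, let $V_j\subset\mathbb R^W$ be open, and let $g_j:V_j\to(0,\infty)$ be smooth with $\{g_j\ge\varepsilon\}$ compact for all $\varepsilon>0$. Suppose that $V=\bigcap_jV_j$ has at least $M$ connected components, where $1\le M<\infty$. Then there are a set $I$ of indices with $1\le|I|\le W$, numbers $\varepsilon_j>0$ and a vector $v$ such that the system*
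$$
g_j(y)=\varepsilon_j\quad(j\in I),\qquad \sum_{j\in I}\lambda_j\nabla g_j(y)=v \tag{2}
$$
*has at least $M/m^W$ nondegenerate solutions $(y,\lambda)\in V\times\mathbb R^I$.*

*Proof.* Pick a point in each of $M$ components. Choose $v\ne0$, and choose each $\varepsilon_j>0$ below the values of $g_j$ at these points. By Sard's theorem we can do this so that, for every nonempty $I$, the vector $(\varepsilon_j)_{j\in I}$ is a regular value of $(g_j)_{j\in I}$ on $V$ and all solutions of (2) are nondegenerate.

The set $\bigcap_j\{g_j\ge\varepsilon_j\}$ meets each chosen component in a nonempty compact set. Let $y$ maximize $\langle v,\cdot\rangle$ on this compact set, and let $I=\{j:g_j(y)=\varepsilon_j\}$. Since $v\neq0$, the set $I$ is nonempty. The gradients $\nabla g_j(y)$ with $j\in I$ are independent. Hence $|I|\le W$, and the multiplier rule gives a solution of (2).

We obtain $M$ distinct points $y$, and there are at most $m^W$ possible sets $I$. ∎

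The second lemma is the compact case of the argument of Khovanskii (1991); compare Lotz and Natarajan (2026).

**Lemma 3.** *Let $\Omega\subset\mathbb R^k$ be open and let $\Psi=(\Psi_1,\dots,\Psi_k)$, where $\Psi_1,\dots,\Psi_\ell$ is a Pfaffian chain on $\Omega$ and the other $\Psi_i$ are polynomials. Let $d_i\ge1$ bound the degrees of the chain polynomials $P_{ij}$ if $i\le \ell$, and the degree of $\Psi_i$ if $i>\ell$. Let $\Delta\ge d_1+\dots+d_k$. Suppose that*
$$\{z\in\Omega:\ |\Psi_i(z)|\le\eta\ \text{ for all } i>\ell\}$$
*is compact for some $\eta>0$. Then $\Psi$ has at most $2^{\ell(\ell-1)/2}\Delta^\ell d_{\ell+1}\cdots d_k$ nondegenerate zeros.*

*Proof.* We use induction on $\ell$. The case $\ell=0$ is Bézout's inequality.

Let $\ell\ge1$. Any finitely many nondegenerate zeros persist when a small constant vector is subtracted from $\Psi$, and so do the hypotheses. By Sard's theorem we may therefore assume that 0 is a regular value of both $\Psi$ and $(\Psi_i)_{i\ne\ell}$. The zero set $C$ of the latter map is a compact smooth curve, hence a union of circles.

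The cofactors of row $\ell$ of the Jacobian matrix $\Psi'$ form a nowhere vanishing tangent field on $C$. The derivative of $\Psi_\ell$ along this field is $\det\Psi'$. The zeros of $\Psi_\ell$ on $C$ are simple, so the signs of $\det \Psi'$ at these zeros alternate around each circle.

For each $i\le\ell$, replace row $i$ of $\Psi'$ by $(P_{ij}(z,0,\dots,0))_j$. The resulting determinant $J$ is a polynomial of degree at most $\Delta$, and it equals $\det\Psi'$ at the zeros of $\Psi$. Thus $J$ changes sign on every arc between consecutive zeros, and there are as many such arcs as zeros. A sufficiently small regular value $\delta$ of $J|_C$ is attained inside each arc.

Replacing $\Psi_\ell$ by $J-\delta$ therefore does not decrease the number of nondegenerate zeros. The new system satisfies the hypotheses with $\ell-1$, $\Delta$, $2\Delta$ in place of $\ell$, $d_\ell$, $\Delta$. By induction this number is at most
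$$2^{(\ell-1)(\ell-2)/2}(2\Delta)^{\ell-1}\,\Delta\, d_{\ell+1}\cdots d_k,$$
which is the claimed bound. ∎

## 4. The VCD Bound for Programs with Pfaffian Instructions

**Theorem 1.** *Let the chain have order $q\ge1$, degree $D$ and a domain of degree at most $e$. Put $S=Wqt$, where $W=A(2L+1)(n+2L+1)$. Then, for any number of constants,*
$$
VCD(SLP_{L,t})\le 8S^2+6S\log_2(D+e).
$$

*Proof.* Let the points $x_1,\dots,x_m\in\mathbb R^n$ be shattered. By Lemma 1, a single sequence of gate types realizes $M\ge2^m/(q+3)^K$ of the labelings. Fix this sequence, and one weight vector for each of these labelings.

Give each Pfaffian gate $q$ registers, holding $f_1,\dots,f_q$ at its arguments. Give every other gate one register, holding its value. Let $u_j(y)$ be the vector of all registers on input $x_j$. It is smooth on the open set of weights for which the network is defined at $x_j$. Take $R$ larger than $|y|^2+|u_j(y)|^2$ for all $j$ and all $M$ chosen vectors $y$.

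*Step 1: one function for each sample point.* Regard the registers as independent variables $u$. On input $x_j$, the arguments of gate $i$ form a tuple $a_{ij}(y,u)$ of polynomials of degree at most 2. Let $\Omega_j$ be the set of $(y,u)$ such that $|y|^2+|u|^2<R$ and each $a_{ij}(y,u)$ lies in the domain of gate $i$. With $Q_i$ the boundary polynomial of gate $i$, put
$$
G_j(y,u)=(R-|y|^2-|u|^2)\prod_{i=1}^K Q_i(a_{ij}(y,u))^2 .
$$
This polynomial is positive on the bounded open set $\Omega_j$ and vanishes on its boundary. Hence
$$
\Omega_j\cap\{G_j\ge\varepsilon\}\ \text{ is compact for every }\varepsilon>0. \tag{3}
$$

Define $g_j(y)=G_j(y,u_j(y))$ on the open set $V_j$ where $u_j(y)$ is defined and $(y,u_j(y))\in\Omega_j$. The graph of $u_j$ over $V_j$ is closed in $\Omega_j$, being the set where every register equals its operation applied to its arguments. By (3), the sets $\{g_j\ge\varepsilon\}$ are compact.

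The last gate is a sign gate, so the labeling is locally constant on $\bigcap_j V_j$. This set therefore has at least $M$ components. Lemma 2 gives a system (2) and a finite set of at least $M/m^W$ nondegenerate solutions.

*Step 2: the gradients are polynomials in the weights and registers.* The derivative of a register with respect to an argument of its gate is one of $a_1$, $a_2$, $-u^2$, $0$, or a chain polynomial. In each case it has degree at most $2D$ in $(y,u)$.

By the chain rule, each successive gate raises the degree of the derivatives with respect to $y$ by at most $2D+1$. So the partial derivatives of $u_j$ are polynomials in $(y,u_j(y))$ of degree at most $3KD$. Since $\deg G_j\le 2+4Ke$, we obtain
$$\nabla g_j(y)=H_j(y,u_j(y)),$$
where $G_j$ and the entries of $H_j$ are polynomials of degree less than $d=4K(D+e)$.

*Step 3: counting the solutions.* Take as unknowns $y$, $\lambda$, a separate register vector $u^j$ for each $j\in I$, and one more variable $w$. Let $\Omega$ be the open set where $(y,u^j)\in\Omega_j$ for all $j\in I$. For each register $u$, with arguments $a$, impose the equation of its type:
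$$
u-a_1a_2=0,\qquad ua-1=0,\qquad u^2-u=0,\qquad u-f_i(a)=0. \tag{4}
$$
With $\rho$ larger than $|\lambda|^2$ at all the solutions from Step 1, also impose
$$
G_j(y,u^j)=\varepsilon_j\quad(j\in I),\qquad \sum_{j\in I}\lambda_jH_j(y,u^j)=v,\qquad |\lambda|^2+w^2=\rho. \tag{5}
$$
This is a square system in $k\le 2W+1+W(K+qt)$ unknowns.

Every solution from Step 1 lifts to this system, with $u^j=u_j(y)$ and $w>0$. At such a point the Jacobian of (4) with respect to the registers is triangular, with nonzero diagonal entries $1$, $a$ or $2u-1$. The last equation of (5) has derivative $2w\ne0$ in $w$. Solving locally for the registers and $w$ gives back (2), so the lifted solution is nondegenerate.

We check the hypotheses of Lemma 3. At a Pfaffian gate with registers $r_1,\dots,r_q$, put $E_i=r_i-f_i(a)$. Then
$$
\nabla E_i=\nabla r_i-\sum_s P_{is}(a,r_1-E_1,\dots,r_i-E_i)\,\nabla a_s .
$$
Listed gate by gate, these functions form a Pfaffian chain on $\Omega$ of order $\ell\le S$ and degree at most $2D+1\le d$. The other equations are polynomial: at most $WK$ of degree at most 4, at most $2W$ of degree at most $d$, and one quadric.

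For $0<\eta<\min_{j\in I}\varepsilon_j$, the set where the polynomial equations hold up to $\eta$ is compact. Indeed, (3) confines each $(y,u^j)$ to a compact subset of $\Omega_j$, and the quadric bounds $\lambda$ and $w$. Lemma 3 with $\Delta=kd$ now gives
$$
2^m\le (q+3)^K\,m^W\cdot 2^{S^2/2}(kd)^S\cdot 2\cdot 4^{WK}d^{2W}. \tag{6}
$$

Only arithmetic remains. We have $S\ge W\ge 8K\ge24$, so $k\le S^2$, $d\le S(D+e)$ and $5\log_2S\le S$. Therefore
$$
\begin{aligned}
K\log_2(q+3)+1+2WK&\le S^2/2,\\
W\log_2m\le 2S\sqrt m&\le m/2+2S^2,\\
S\log_2(kd)+2W\log_2 d&\le S^2+3S\log_2(D+e).
\end{aligned}
$$
Taking logarithms in (6) yields $m\le m/2+4S^2+3S\log_2(D+e)$. ∎

**Remark 1.** We have $W\le 9AL(L+n)\le9N$. Suppose that $e=\mathcal O(N)$, as holds for the whole space, intervals and boxes. Then Theorem 1 gives (1) with $qt$ in place of $q$. It gives (1) itself whenever $Wt=\mathcal O(N)$, for instance when $t$ is bounded or $p\ge t(L+n)$.

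**Remark 2.** Protected division, which returns 1 when the denominator vanishes, is also covered. With $s=\operatorname{sign}(b)+\operatorname{sign}(-b)$, the protected quotient of $a$ by $b$ is $(s*a+1-s)/(b+1-s)$. This multiplies $L$ by at most 4 and leaves $t$ unchanged.

## 5. Counterexamples to the Original Statement

### 5.1. First Example: Repeated Use of the Chain

The construction is a form of bit extraction, as in Koiran and Sontag (1997) and Bartlett et al. (1998). All its operations are defined everywhere.

**Proposition 1.** *For all integers $k,b\ge1$ there is a chain on $\mathbb R$ with $q=1$ and $D=64^b$ such that, with $n=2k$ inputs, $VCD(SLP_{2k,k})\ge k^3b$.*

*Proof.* Let $\tau_D$ be the Chebyshev polynomial, defined by $\tau_D(\cos\theta)=\cos D\theta$, and take $f_1=\tau_D$. Put $h=kb$ and $M=D^k=8^{2h}$. For nonnegative integers $\beta_{ij}$, the function
$$
\Phi(\xi,\zeta)=\tau_M\Big(\sum_{i=1}^k\xi_i*\sum_{j=1}^k\beta_{ij}\zeta_j\Big),\qquad \xi,\zeta\in\mathbb R^k,
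$$
is computed with scalar instructions, $k$ products and $k$ applications of $f_1$.

For $1\le i,j\le k$ and $0\le r<h$, let $x_{ijr}$ be the point at which $\xi$ is the $i$th unit vector and $\zeta$ is $\pi8^{-r}/M$ times the $j$th unit vector. Given bits $\sigma_{ijr}$, set $\beta_{ij}=\sum_r\sigma_{ijr}8^r$. Then $\theta=\pi8^{-r}\beta_{ij}$ satisfies $0\le\theta<\sqrt M$ and lies within $\pi/7$ of $\pi\sigma_{ijr}$ modulo $2\pi$. Since $4\mid M$,
$$
\Phi(x_{ijr})=\tau_M(\theta/M)=\cos\big(M\arcsin(\theta/M)\big).
$$
On $[0,1]$ we have $0\le\arcsin z-z\le z^3$. So the last angle differs from $\theta$ by at most $\theta^3/M^2<1/8$. As $\pi/7+1/8<\pi/2$, the value $\Phi(x_{ijr})$ is positive exactly when $\sigma_{ijr}=0$. The $k^2h$ points are thus shattered. ∎

Take $p=1$ and $b=k^2$. Then $N=\Theta(k^2)$ and $\log_2D=6k^2$, so (1) is $\mathcal O(k^4)$, whereas the VCD is at least $k^5$. Moreover, $S\log_2D=\Theta(k^3b)$ in this family, so the second term of Theorem 1 is attained up to a constant factor.

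### 5.2. Second Example: An Unrestricted Domain

**Proposition 2.** *There is a chain with $q=2$ and $D=3$ on a connected open subset of $\mathbb R^2$ for which programs with one input, one constant and two non-scalar instructions have infinite VCD.*

*Proof.* On the spiral strip
$$U=\{(r\cos\theta,r\sin\theta):\theta>1,\ |r-\theta|<1\},$$
the angle $\theta$ is single valued and analytic. The functions $f_1=1/(a_1^2+a_2^2)$ and $f_2=\theta$ form a chain, because $\nabla f_1=-2f_1^2\cdot(a_1,a_2)$ and $\nabla f_2=f_1\cdot(-a_2,a_1)$.

Consider $\Phi(x)=cx-f_2(cx,0)$. Given signs $\sigma_1,\dots,\sigma_m\in\{-1,1\}$, put $c=1+\sum_i\sigma_i10^{-i}$ and $x_j=2\pi10^{j-1}$. Then $cx_j=2\pi\nu+\delta$, where $\nu$ is a positive integer, $|\delta|<2\pi/9<1$, and $\delta$ has sign $\sigma_j$. Hence $(cx_j,0)\in U$ and $\Phi(x_j)=\delta$. The points $x_1,\dots,x_m$ are shattered. ∎

## 6. Conclusions and Future Work

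The bound (1) needs both a hypothesis on the domain and a dependence on how often the chain is evaluated. With these corrections it follows from one constrained maximization and Rolle's argument on circles.

We have neither proved nor refuted that $\mathcal O(N^2q^2)$ holds for bounded $D$ and $e$ and unbounded $t$. Such a result would give VCD $\mathcal O(W^2)$ for sigmoid networks with $W$ weights in which each unit reads all inputs and all earlier units. For networks with $k$ units, the best bound we know remains the $\mathcal O(W^2k^2)$ of Karpinski and Macintyre (1997). In our proof the obstacle is the factor $2^{\ell(\ell-1)/2}$ in Lemma 3.
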